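\documentclass[letterpaper,11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{enumerate}
\usepackage[margin=1.25in]{geometry}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\Sh}{\widehat{\Sigma}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\begin{document}

\title{A Sharp Threshold on the Covariates for Estimating a Mixture of Two Linear Regressions by Expectation Maximization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Klusowski, Yang, and Brinda proved that for a symmetric mixture of two linear regressions with Gaussian covariates, expectation maximization (EM) converges from a fixed cone around the true coefficient vector. We determine how far this theorem extends to other covariate distributions. The answer depends on one number, the largest share $\lambda$ of the second moment matrix that is carried by a hyperplane. For covariates with i.i.d.\ sub-Gaussian coordinates, the best modulus of contraction over a cone is exactly $2\lambda$. If $\lambda>1/2$, we construct spurious local maxima of the likelihood that trap EM at arbitrarily small angles from the truth, and the worst-case basin of attraction shrinks from the size of the signal to the size of the noise. If $\lambda<1/2$, EM converges from a dimension-free cone to within $O(\sigma\sqrt{d/n})$, without sample splitting.

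In particular, a cone always exists when the atoms of the coordinate distribution have mass below $1/4$, and never exists when some atom has mass above $1/\sqrt2$. Both constants are optimal. Covariates with five equally likely levels admit a cone. Covariates with three do not, although the model is identifiable and a moment estimator attains the parametric rate.
\end{abstract}

\noindent\textbf{Index terms ---} Mixture models; expectation-maximization algorithm; spurious local maxima; phase retrieval; anti-concentration.

\section{Introduction}\label{sec:intro}

A mixture of linear regressions describes a population in which unobserved groups respond differently to the same covariates. In applications these covariates are often counts, ratings, dose levels, or measurements that are frequently zero. Most of the convergence theory for the standard fitting procedure, the EM algorithm \cite{DLR}, assumes that they are Gaussian.

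We study the symmetric two-component model. The data $\{(X_i,Y_i)\}_{i=1}^n$ are independent copies of a pair $(X,Y)$ with
\begin{equation}\label{eq:model}
Y=R\ip{\theta^*}{X}+\eps,
\end{equation}
where $X\in\R^d$, the hidden sign $R$ is uniform on $\{-1,1\}$, the error $\eps$ is $N(0,\sigma^2)$ with $\sigma$ known, and the three are independent. The goal is to estimate $\theta^*$ up to sign. We write $\eta=\|\theta^*\|/\sigma$ for the signal-to-noise ratio (SNR).

For $X\sim N(0,I_d)$ and large $\eta$, Balakrishnan, Wainwright, and Yu \cite{BWY} proved that EM converges from the ball of radius $\|\theta^*\|/32$ about $\theta^*$. Klusowski, Yang, and Brinda \cite{KYB} replaced the ball by an unbounded cone. When $\eta\ge40$, they need only an initial guess of norm at least $20\sigma$ whose cosine with $\theta^*$ exceeds $0.85$. These constants depend on neither $d$ nor $\theta^*$, so a crude preliminary estimate is good enough. The same paper reports simulations in which EM continues to work with non-Gaussian covariates, and proposes a rigorous study of such departures from the model.

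The Gaussian case is now well understood. Kwon et al.\ \cite{Kwon19} proved global convergence, and \cite{KHC,LH} give optimal statistical rates and a precise description of the trajectories. Outside the Gaussian case, the closest result is due to Ghosh, Pananjady, Guntuboyina, and Ramchandran \cite{GPGR}. They prove local convergence of alternating minimization, the hard-label form of EM, for max-affine regression and real phase retrieval. Their guarantee is uniform in the parameter and holds for sub-Gaussian covariates under a small-ball condition, which forces every hyperplane to have probability zero. Dhawan, Mao, and Pananjady \cite{DMP} analyze EM locally for one discrete design, that of pairwise differences. Ghosh \cite{Ghosh26} analyzes gradient EM without a model for the covariates, but with an almost sure separation condition and an error floor. These are all sufficient conditions.

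Our purpose is to locate the point at which the cone theorem of \cite{KYB} stops being true. We attach to the covariate distribution a number $\lambda\in[0,1]$, its hyperplane leverage, and prove the following.
\begin{enumerate}[(a)]
\item If $\lambda>1/2$, no choice of constants makes the cone theorem true. There are spurious local maxima at arbitrarily small angles from $\theta^*$, and they trap both the population and the empirical iterates.
\item If $\lambda<1/2$, the cone theorem holds, with $n$ of order $d$, no sample splitting, and error $O(\sigma\sqrt{d/n})$. The best modulus of contraction is $2\lambda$.
\item For i.i.d.\ coordinates whose largest atom has mass $p$, we have $p^2\le\lambda\le2p$. The resulting thresholds $p=1/4$ and $p=1/\sqrt2$ are both sharp.
\end{enumerate}

Spurious maxima of population likelihoods are familiar for mixtures with three or more components \cite{Jin}, where they lie far from the truth. Those in (a) occur with two components and a correctly specified likelihood, and they lie next to the truth. The mechanism is easy to describe. Suppose that $\theta^*$ is almost normal to a hyperplane $H$ of positive probability. A very small rotation of $\theta^*$ reverses the imputed label of nearly every observation in $H$ and changes few others. The least squares step then weighs the observations in $H$ against the rest. If $H$ holds more than half of the second moment in some direction, the reversed labels prevail and reproduce themselves. The converse says that this is the only obstruction, uniformly in the dimension. Its proof uses a pointwise Lipschitz bound on the E-step whose mean is at most $2$, in place of the Gaussian integration by parts in \cite{KYB}.

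Section~\ref{sec:operator} defines the EM operators and the hyperplane leverage. Section~\ref{sec:phase} compares our condition with those used in phase retrieval. Section~\ref{sec:init} gives two explicit examples, one of which defeats spectral initialization. The main theorems are stated in Section~\ref{sec:main}, and Sections~\ref{sec:prooflemma}--\ref{sec:proofiid} contain the proofs. Section~\ref{sec:discussion} describes what remains open. The examples and the supporting lemmas are proved in Appendix~\ref{app}.

\section{The EM Operators and the Leverage of a Hyperplane}\label{sec:operator}

We call a random vector $X\in\R^d$ a \emph{design} with constant $K$ if
\[
\E[XX^\top]=I_d\qquad\text{and}\qquad \E\exp(\ip zX^2/K^2)\le2\quad\text{for all unit vectors }z.
\]
Throughout, $\mu$ denotes a sub-Gaussian law on $\R$ with mean zero and variance one. Then $X\sim\mu^{\otimes d}$ is a design, with a constant $K$ that depends only on $\mu$.

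Let $\Sh=\frac1n\sum_iX_iX_i^\top$. The empirical and population EM operators are
\begin{align*}
M_n(\theta)&=\Sh^{-1}\,\frac1n\sum_{i=1}^n\tanh\big(Y_i\ip\theta{X_i}/\sigma^2\big)Y_iX_i,\\
M(\theta)&=\E\big[\tanh\big(Y\ip\theta X/\sigma^2\big)YX\big].
\end{align*}
The law of $X$ factors out of the likelihood. Hence $M_n$, the operator used in \cite{BWY,KYB}, is the exact EM update for every design. Up to an additive constant and a positive factor, the log-likelihood is
\[
\calL_n(\theta)=-\tfrac12\theta^\top\Sh\theta+\frac{\sigma^2}n\sum_{i=1}^n\log\cosh\big(Y_i\ip\theta{X_i}/\sigma^2\big).
\]
With $\calL=\E\calL_n$, we have
\begin{equation}\label{eq:grad}
\nabla\calL_n(\theta)=\Sh\,(M_n(\theta)-\theta),\qquad\nabla\calL(\theta)=M(\theta)-\theta.
\end{equation}

Following \cite{KYB}, we consider initial guesses in the truncated cone
\[
\calC_\rho=\{\theta:\ \ip\theta{\theta^*}\ge\rho\|\theta\|\|\theta^*\|,\ \|\theta\|\ge\sigma\}.
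\]
The best modulus of contraction that a cone theorem for the designs $\mu^{\otimes d}$ can offer is
\begin{equation}\label{eq:modulus}
\gamma^*(\mu)=\inf_{\rho<1,\ \eta_0<\infty}\ \sup_{d\ge1}\ \sup_{\|\theta^*\|\ge\eta_0\sigma}\ \sup_{\theta\in\calC_\rho\setminus\{\theta^*\}}\frac{\|M(\theta)-\theta^*\|}{\|\theta-\theta^*\|}.
\end{equation}

The \emph{leverage} of an event $E$ is the operator norm $\ell(E)=\|\E[XX^\top\one_E]\|$. It is the population analogue of the norm of a diagonal block of the hat matrix. It is monotone and subadditive, and by the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:rare}
\ell(E)\le2K^2\sqrt{\Prob(E)}.
\end{equation}
For a unit vector $a$ and $s\ge0$, put
\[
\lambda_s(a)=\ell\big(\{|\ip aX|\le s\}\big).
\]
The \emph{hyperplane leverage} $\lambda(\mu)$ is the supremum of $\lambda_0(a)$ over all $d$ and all unit vectors $a\in\R^d$, when $X\sim\mu^{\otimes d}$. The next lemma estimates it and shows that thin slabs behave like hyperplanes, uniformly in the dimension. The proof is in Section~\ref{sec:prooflemma}.

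\begin{lemma}\label{lmm:leverage}
Let $p_x=\mu(\{x\})$ and $p=\max_xp_x$. Then
\begin{equation}\label{eq:atoms}
\max\Big\{p_0,\ \sum_xp_x^2,\ 2\sum_xx^2p_x^2\Big\}\le\lambda(\mu)\le2p.
\end{equation}
Moreover,
\begin{equation}\label{eq:slab}
\lim_{s\downarrow0}\ \sup_{d\ge1}\ \sup_{\|a\|=1}\lambda_s(a)=\lambda(\mu).
\end{equation}
\end{lemma}

\begin{remark}\label{rmk:examples}
The following cases will be used later.
\begin{enumerate}[(i)]
\item If $\mu$ is uniform on any $k$ points, then $2\sum_xx^2p_x^2=2/k=2p$. Hence $\lambda(\mu)=2/k$.
\item If the only atom of $\mu$ is at zero, then $\lambda(\mu)=p$. Indeed, if $a_i\ne0$, then up to a null set $\{\ip aX=0\}$ is contained in $\{X_i=0\}$, whose leverage is at most $p$.
\item Let $\mu$ be a standardized $\mathrm{Binomial}(2,f)$ law, as for a genotype, and put $h=f(1-f)$. Then $\sum_xp_x^2=1-4h+6h^2$, which exceeds $1/2$ for $h<1/6$. Also $2\sum_xx^2p_x^2=8h(1-3h)$, which exceeds $1/2$ for $1/12<h<1/4$. Hence $\lambda(\mu)>1/2$ for every $f\ne1/2$.
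\end{enumerate}
\end{remark}

\section{Connections with Phase Retrieval}\label{sec:phase}

As observed in \cite{CYC,KYB}, squaring the response turns \eqref{eq:model} into a noisy phase retrieval problem, since $\E[Y^2-\sigma^2\mid X]=\ip{\theta^*}X^2$. It is well known that Rademacher covariates do not identify $\theta^*$, and that a fourth moment larger than one removes this obstruction \cite{CCG,CYC}. We recall the calculation, because it shows that the failures constructed below belong to the algorithm and not to the statistical problem.

Let $m_4$ be the fourth moment of $\mu$, so that $m_4>1$ unless $\mu$ is Rademacher. For $X\sim\mu^{\otimes d}$ and a symmetric matrix $U$,
\begin{equation}\label{eq:fourth}
\E(X^\top UX)^2=(\tr U)^2+2\sum_{i\ne j}U_{ij}^2+(m_4-1)\sum_iU_{ii}^2\ge\min\{2,m_4-1\}\|U\|_F^2.
\end{equation}
Fix $d$ and regress $Y_i^2-\sigma^2$ linearly on $X_iX_i^\top$. The errors in this regression have conditional mean zero and conditional variance $4\sigma^2\ip{\theta^*}{X_i}^2+2\sigma^4$. If $m_4>1$, least squares therefore estimates $\theta^*\theta^{*\top}$ to within $O_P(\sigma\|\theta^*\|/\sqrt n)$, uniformly over $\eta\ge1$. Since
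\[
\sqrt2\,\|\theta\theta^\top-\theta^*\theta^{*\top}\|_F\ge\|\theta-\theta^*\|\,\|\theta+\theta^*\|,
\]
the nearest matrix of the form $\theta\theta^\top$ yields $\pm\theta^*$ to within $O_P(\sigma/\sqrt n)$.

The idea of measuring thin sets by their share of the second moment comes from Tan and Vershynin \cite{TV}. For isotropic measurements, their ``anti-concentration on wedges'' condition asks that every narrow wedge have leverage below $1/4$. They show that it suffices for local convergence of the randomized Kaczmarz method in noiseless phase retrieval. We find that the critical leverage for EM is $1/2$, in the presence of noise, and that the condition is also necessary. Our constant $1/4$ has a different meaning from theirs: it bounds an atom of a single coordinate, and arises from the factor $2$ in \eqref{eq:atoms}.

\section{Initialization on Three-Level Designs}\label{sec:init}

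Before stating the general results, we give an example that meets all the numerical hypotheses of \cite[Theorem 1]{KYB}. That paper recommends the spectral initial guess of \cite{CLS}: the leading eigenvector of $\frac1n\sum_i(Y_i^2-\sigma^2)X_iX_i^\top$, scaled to have squared norm $d\sum_i(Y_i^2-\sigma^2)/\sum_i\|X_i\|^2$.

\begin{lemma}\label{lmm:example}
Let $d=2$ and $\sigma=1$, and let $\mu$ be uniform on $\{0,\pm\sqrt{3/2}\}$. For $N\ge30$, put
\[
\theta^*=(N+3,N-3),\qquad\theta^\dagger=(N-1,N+1),
\]
and let $\calR=\{\theta:\theta_1\ge5/4,\ \theta_2-\theta_1\ge5/4\}$.
\begin{enumerate}[(a)]
\item $M$ maps $\calR$ into the ball of radius $1/2$ about $\theta^\dagger$, and this ball lies in $\calR$. The same holds for $M_n$ with probability tending to one as $n\to\infty$, uniformly in $N$.
\item If $n\to\infty$ and $N/\sqrt n\to\infty$, then the spectral initial guess belongs to $\calR\cup(-\calR)$ with probability tending to $1/2$.
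\end{enumerate}
\end{lemma}

Here $\eta>40$, $\|\theta^\dagger\|>20$, and the cosine between $\theta^\dagger$ and $\theta^*$ exceeds $0.99$. For $N\ge128$ the point $\theta^\dagger$ also lies in the ball of \cite{BWY}. Nevertheless, EM started at $\theta^\dagger$ stays more than $5\sigma$ away from $\pm\theta^*$. By part (b), the same happens about half of the time after spectral initialization when the SNR is large. The estimator of Section~\ref{sec:phase} has error $O_P(\sigma/\sqrt n)$ on the same data.

In higher dimensions a small neighborhood of the truth can contain exponentially many local maxima.

\begin{lemma}\label{lmm:many}
Let $\mu$ put mass $5/6$ at $0$ and mass $1/12$ at each of $\pm\sqrt6$, and let $d=3k+1$. For every $\alpha>0$ there is a $\theta^*$ such that $\calL$ has at least $2^k$ local maxima within distance $\alpha\|\theta^*\|$ of $\theta^*$.
\end{lemma}

Both lemmas are proved in Appendix~\ref{app}.

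\section{Main Theorems}\label{sec:main}

The first theorem shows that any hyperplane with leverage above $1/2$ creates traps, at every scale between the noise and the signal. The first two theorems do not require independent coordinates.

\begin{theorem}\label{thm:trap}
Let $X$ be a design and let $a$ be a unit vector with $\lambda:=\lambda_0(a)>1/2$. Let $w$ be a unit leading eigenvector of $\E[XX^\top\one\{\ip aX=0\}]$. There exist $r\in(0,1/2)$, $C_0\ge1$, and a sequence $\delta_n\to0$, depending only on $a$, $w$, and the law of $X$, with the following property. Suppose that $B\ge C_0\sigma$ and $A\ge C_0B$, and put
\[
\theta^*=Aa+Bw,\qquad\theta^\dagger=Aa-(2\lambda-1)Bw,\qquad\calB=\{\theta:\|\theta-\theta^\dagger\|\le rB\}.
\]
\begin{enumerate}[(a)]
\item Every $\theta\in\calB$ satisfies $\|\theta-\theta^*\|\le3B$ and $\|\theta\pm\theta^*\|\ge B/2$.
\item $M(\calB)\subseteq\calB$, and $\calL$ has a local maximum in the interior of $\calB$.
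\item With probability at least $1-\delta_n$, the same is true of $M_n$ and $\calL_n$.
\end{enumerate}
\end{theorem}

As $A/B\to\infty$, the trap $\calB$ enters every cone $\calC_\rho$ with $\rho<1$, and every ball about $\theta^*$ of radius proportional to $\|\theta^*\|$. The second theorem is the converse.

\begin{theorem}\label{thm:cone}
Fix $K$, $s>0$, $\bar\lambda\ge0$, and $\gamma>2\bar\lambda$. There exist $\rho<1$ and $C<\infty$, depending only on these four numbers, with the following property. Let $X$ be a design with constant $K$ in any dimension, and suppose that $\eta\ge C$ and $\lambda_s(\theta^*/\|\theta^*\|)\le\bar\lambda$. Then
\begin{equation}\label{eq:popcontract}
\|M(\theta)-\theta^*\|\le\gamma\|\theta-\theta^*\|\qquad\text{for all }\theta\in\calC_\rho.
\end{equation}
Suppose in addition that $\gamma<1$, $\delta\in(0,1)$, and $n\ge C(d+\log(1/\delta))$. Then with probability at least $1-\delta$, for all $\theta^0\in\calC_\rho$ and all $t\ge0$, the iterates $\theta^{t+1}=M_n(\theta^t)$ satisfy
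\begin{equation}\label{eq:rate}
\|\theta^t-\theta^*\|\le\gamma^t\|\theta^0-\theta^*\|+C\sigma\sqrt{\frac{d+\log(1/\delta)}n}.
\end{equation}
\end{theorem}

All iterations in \eqref{eq:rate} use the same sample. The last term has the order of the least squares error when the labels are observed. Combining the two theorems with Lemma~\ref{lmm:leverage} gives the threshold for independent coordinates.

\begin{theorem}\label{thm:iid}
For the designs $\mu^{\otimes d}$,
\[
\gamma^*(\mu)=2\lambda(\mu).
\]
If $\lambda(\mu)<1/2$ and $\gamma\in(2\lambda(\mu),1)$, then the conclusions of Theorem~\ref{thm:cone} hold for every $d$ and every $\theta^*$ with $\eta\ge C$, where $\rho$ and $C$ depend only on $\mu$ and $\gamma$. If $\lambda(\mu)>1/2$, then the traps of Theorem~\ref{thm:trap} exist in all sufficiently large dimensions. Furthermore, let $p$ be the mass of the largest atom of $\mu$.
\begin{enumerate}[(a)]
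\item If $p<1/4$, then $\lambda(\mu)<1/2$.
\item If $p>1/\sqrt2$, then $\lambda(\mu)>1/2$.
\item For every $p\in(1/4,1/\sqrt2)$, each of $\lambda(\mu)<1/2$ and $\lambda(\mu)>1/2$ occurs for some $\mu$.
\end{enumerate}
\end{theorem}

By Remark~\ref{rmk:examples}, covariates with $k$ equally likely levels have $\gamma^*=4/k$, so $M$ contracts uniformly on a cone exactly when $k\ge5$. For covariates that are continuous apart from an atom at zero, the transition occurs when half of the entries vanish.

Taking $B=C_0\sigma$ in Theorem~\ref{thm:trap} places a trap within $3C_0\sigma$ of $\theta^*$ at every sufficiently large SNR. The next lemma, proved in Appendix~\ref{app}, shows that this distance has the smallest possible order.

\begin{lemma}\label{lmm:ball}
Suppose that $\mu$ is not Rademacher. There exist $c,C>0$ and $\gamma<1$, depending only on $\mu$, such that $\|M(\theta)-\theta^*\|\le\gamma\|\theta-\theta^*\|$ whenever $\eta\ge C$ and $\|\theta-\theta^*\|\le c\sigma$.
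\end{lemma}

Consider, then, the largest ball about $\theta^*$ from which population EM converges to $\theta^*$, in the worst case over $d$ and the direction of $\theta^*$. For non-Rademacher $\mu$ and large SNR, its radius is of order $\|\theta^*\|$ if $\lambda(\mu)<1/2$, and of order $\sigma$ if $\lambda(\mu)>1/2$.

\section{Proof of Lemma~\ref{lmm:leverage}}\label{sec:prooflemma}

In this section $X_1,X_2,\dots$ denote independent coordinates with law $\mu$.

For the lower bound in \eqref{eq:atoms}, we use $\lambda_0(a)\ge\E[\ip wX^2\one\{\ip aX=0\}]$, valid for any unit vector $w$. The pair $a=e_1$, $w=e_2$ gives $p_0$. With $a=(e_1-e_2)/\sqrt2$, the choice $w=e_3$ gives $\sum_xp_x^2$, and $w=(e_1+e_2)/\sqrt2$ gives $2\sum_xx^2p_x^2$.

For the upper bound, let $H=\{\ip aX=0\}$ have leverage $\lambda>0$, and let $w$ be a unit leading eigenvector of $\E[XX^\top\one_H]$. This matrix annihilates $a$, so $w\perp a$. The function $f=\ip wX\one_H$ satisfies
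\[
\E f^2=\lambda,\qquad\E[fX_j]=\lambda w_j\quad\text{for all }j.
\]
There is an index $i$ with $a_i\ne0$ and $w_i^2\le1/2$. This is clear if $a$ has at least two nonzero entries. If it has only one, the corresponding entry of $w$ is zero.

Let $\E_i$ denote integration over $X_i$ alone. Given the other coordinates, $H$ determines $X_i$, and so has conditional probability at most $p$. The Cauchy--Schwarz inequality gives $(\E_if)^2\le p\,\E_i[f^2]$. On the other hand, the variables $X_j$ with $j\ne i$ are orthonormal, and $\E[X_j\E_if]=\lambda w_j$ for these $j$. By Bessel's inequality,
\[
\frac{\lambda^2}2\le\lambda^2\sum_{j\ne i}w_j^2\le\E(\E_if)^2\le p\lambda.
\]
Hence $\lambda\le2p$.

We turn to \eqref{eq:slab}. The limit exists by monotonicity and is at least $\lambda(\mu)$. Choose $s_k\downarrow0$ and unit vectors $a^k\in\R^{d_k}$ such that $\lambda_{s_k}(a^k)$ tends to this limit. Order the entries of each $a^k$ by decreasing absolute value and extend them by zeros. After passing to a subsequence, $a^k$ converges coordinatewise to some $a\in\ell^2$ with $\|a\|\le1$. Put $S_k=\sum_ja_j^kX_j$.

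Let $Q(Z,s)=\sup_x\Prob(|Z-x|\le s)$ be the concentration function. It does not increase when an independent variable is added to $Z$. The Kolmogorov--Rogozin inequality \cite{Rogozin} states that for independent $Z_1,\dots,Z_m$, any $s>0$, and an absolute constant $C$,
\[
Q\Big(\sum_jZ_j,s\Big)\le C\Big(\sum_j\big(1-Q(Z_j,s)\big)\Big)^{-1/2}.
\]
There are three cases.

First, suppose that $a$ has infinitely many nonzero entries. By the ordering, all of its entries are nonzero. For each fixed $j$ we have $Q(a_j^kX_j,s_k)=Q(X_1,s_k/|a_j^k|)\to p$, and $p<1$. Therefore $\limsup_kQ(S_k,s_k)\le C/\sqrt{m(1-p)}$ for every $m$. By \eqref{eq:rare}, $\lambda_{s_k}(a^k)\to0$.

Second, suppose that $a$ has exactly $m\ge0$ nonzero entries and $\|a\|<1$. The sum $\sum_{j>m}a_j^kX_j$ has variance tending to $1-\|a\|^2>0$, and its largest coefficient $|a_{m+1}^k|$ tends to zero. By Lindeberg's theorem, its distribution function converges uniformly to that of a nondegenerate normal law. Again $Q(S_k,s_k)\to0$, and so $\lambda_{s_k}(a^k)\to0$.

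Third, suppose that $a$ has finitely many nonzero entries and $\|a\|=1$. Then $\|a^k-a\|^2=2-2\ip{a^k}a\to0$, so $S_k\to S:=\sum_ja_jX_j$ in probability. For any $b>0$,
\[
\Prob(|S_k|\le s_k,\ S\ne0)\le\Prob(0<|S|\le b)+\Prob(|S_k-S|>b-s_k).
\]
Letting $k\to\infty$ and then $b\to0$ shows that the left side tends to zero. Subadditivity and \eqref{eq:rare} now give $\lambda_{s_k}(a^k)\le\ell(\{S=0\})+o(1)\le\lambda(\mu)+o(1)$. This completes the proof of Lemma~\ref{lmm:leverage}.

\section{Proof of Theorem~\ref{thm:trap}}\label{sec:prooftrap}

We begin with notation that is used in all the remaining proofs. By rescaling, assume that $\sigma=1$. The operators are even in each response, so we may replace $Y$ by $RY$ and rename $R\eps$ as $\eps$. Write
\[
u=\ip\theta X,\qquad v=\ip{\theta^*}X,\qquad W=v+\eps,\qquad\psi(u,W)=W\tanh(uW),
\]
and attach a subscript $i$ for the $i$th observation. Then
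\[
M(\theta)=\E[\psi(u,W)X],\qquad M_n(\theta)=\Sh^{-1}\frac1n\sum_i\psi(u_i,W_i)X_i.
\]
The properties of $\psi$ that we need are collected in Lemma~\ref{lmm:scalar} of the appendix. For any square integrable $b$ and any numbers $b_i$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:ls}
\|\E[bX]\|^2\le\E b^2,\qquad\Big\|\Sh^{-1}\frac1n\sum_ib_iX_i\Big\|^2\le\|\Sh^{-1}\|\,\frac1n\sum_ib_i^2.
\end{equation}

Let $H=\{\ip aX=0\}$. For later use, we assume at first only that $\lambda=\ell(H)>0$. As before, $w\perp a$. Fix $c\in(0,1]$, $r\in[0,1/2)$, and $C_0\ge1$. Let $B\ge C_0$ and $A\ge C_0B$, and consider
\[
\theta^*=Aa+Bw,\qquad\theta=Aa-cBw+h,\qquad\|h\|\le rB.
\]
Put $x=\ip aX$, $y=\ip wX$, and $\chi=1-2\cdot\one_H$. We claim that
\begin{equation}\label{eq:envelope}
|\psi(u,W)-\chi v|\le BG,
\end{equation}
where
\[
G=\frac{|\eps|+2/\sqrt c}{C_0}+\frac{4r}c\|X\|\,\one\{0<c|y|<2r\|X\|\}+6\|X\|\,\one\{0<C_0|x|<2\|X\|+1\}.
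\]
Note that $G$ does not depend on $A$, $B$, or $h$. Each case of the claim follows from Lemma~\ref{lmm:scalar}(a).

Suppose first that $x=0$, so that $\chi v=-By$. If $y=0$, the left side of \eqref{eq:envelope} is at most $|\eps|$. If $0<c|y|<2r\|X\|$, it is at most $|\eps|+2|v|\le|\eps|+4rB\|X\|/c$. In the remaining case $|\ip hX|\le cB|y|/2$, so $u$ and $v$ have opposite signs and $|u|\ge c|v|/2$. The left side is then at most
\[
|\eps|+\min\{2|v|,\,2/(c|v|)\}\le|\eps|+2/\sqrt c.
\]

Now suppose that $x\ne0$. We have $|u-Ax|\le2B\|X\|$ and $|v-Ax|\le B\|X\|$. If $A|x|\ge2B\|X\|+1$, then $u$ and $v$ have the same sign and $|u|\ge1$, so the left side of \eqref{eq:envelope} is at most $|\eps|+1$. Otherwise $C_0|x|<2\|X\|+1$ and $|v|\le3B\|X\|+1$, so it is at most $|\eps|+2+6B\|X\|$. This proves the claim.

Since $\E[\chi vX]=\theta^*-2\E[XX^\top\one_H]\theta^*=\theta^*-2\lambda Bw$, the bounds \eqref{eq:ls} and \eqref{eq:envelope} give
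\begin{equation}\label{eq:reflect}
\|M(\theta)-(\theta^*-2\lambda Bw)\|\le B\sqrt{\E G^2}.
\end{equation}

Now assume that $\lambda>1/2$ and take $c=2\lambda-1$. Then $\theta$ ranges over $\calB$, and $\theta^*-2\lambda Bw=\theta^\dagger$. By dominated convergence, the second term of $G$ has $L^2$ norm $o(r)$ as $r\to0$. Fix $r>0$ for which this norm is at most $r/8$. The other two terms tend to zero in $L^2$ as $C_0\to\infty$, so we can fix $C_0$ with $\sqrt{\E G^2}\le r/4$. By \eqref{eq:reflect}, $\|M(\theta)-\theta^\dagger\|\le rB/4$ on $\calB$.

For the empirical operator, let $\Sh_H=\frac1n\sum_iX_iX_i^\top\one\{x_i=0\}$. Then $\Sh^{-1}\frac1n\sum_i\chi_iv_iX_i=\theta^*-2B\Sh^{-1}\Sh_Hw$, and hence
\[
\frac1B\sup_{\theta\in\calB}\|M_n(\theta)-\theta^\dagger\|\le\Big(\|\Sh^{-1}\|\frac1n\sum_iG_i^2\Big)^{1/2}+2\|\Sh^{-1}\Sh_Hw-\lambda w\|.
\]
The right side does not involve $A$ or $B$, and by the law of large numbers it converges to $\sqrt{\E G^2}\le r/4$. So with probability at least $1-\delta_n$, for a sequence $\delta_n\to0$ that is free of $A$ and $B$, it is at most $r/2$ and also $\|\Sh-I_d\|\le1/4$.

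On this event $M_n(\calB)\subseteq\calB$. For $\theta$ on the boundary of $\calB$, \eqref{eq:grad} gives
\[
\ip{\theta-\theta^\dagger}{\nabla\calL_n(\theta)}\le\tfrac54\cdot\tfrac12(rB)^2-\tfrac34(rB)^2<0.
\]
The maximum of $\calL_n$ over $\calB$ is therefore attained in the interior. The same argument applies to $\calL$, which proves (b) and (c). Part (a) follows from $\|\theta^\dagger-\theta^*\|=2\lambda B\in(B,2B]$, $\|\theta^\dagger+\theta^*\|\ge2A$, and $r<1/2$. This completes the proof of Theorem~\ref{thm:trap}.

\section{Proof of Theorem~\ref{thm:cone}}\label{sec:proofcone}

We first show that $M_n$ contracts on a ball of radius proportional to $\eta$, and then that one step carries the cone into this ball. Let $\sigma=1$ and $D=d+\log(1/\delta)$. Fix $\kappa\in(0,1/2)$ with $(2\bar\lambda+3\kappa)/(1-\kappa)\le\gamma$, and put
\[
\tau=s\eta,\qquad T=2\sqrt{\log(n/D)}.
\]
By taking $C$ large in the hypotheses $\eta\ge C$ and $n\ge CD$, we can make $\tau$ and $T$ as large as we wish. Below, $C_1$ denotes a constant that depends only on $K$ and may change between lines.

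The main step is to bound the change in $\psi$ using a weight that does not depend on $\theta$. Let $\Lambda=2W^2/(1+|vW|)$ and $E=\{|v|\le\tau\}\cup\{|\eps|>\tau\}$, and define
\[
\omega=\Lambda\one_E\one\{|\eps|\le T\}+4\cdot\one\{|\eps|>T\}+4/\tau^2.
\]
We claim that for every real $u$,
\begin{equation}\label{eq:weight}
|\psi(u,W)-\psi(v,W)|\le\big(\omega+4\cdot\one\{|u-v|>\tau/2\}\big)|u-v|+4|\eps|\one\{|\eps|>T\}.
\end{equation}
If $|\eps|>T$, this follows from Lemma~\ref{lmm:scalar}(e). If $|\eps|\le T$ and $E$ occurs, it follows from part (d) of that lemma. Outside $E$ we have $|v|>\tau\ge|\eps|$, so $\Lambda\le4$, which settles the case $|u-v|>\tau/2$. If instead $|u-v|\le\tau/2$, then part (c) bounds the derivative of $\psi(\cdot,W)$ between $u$ and $v$ by $4/\tau^2$.

By Lemma~\ref{lmm:scalar}, $\E[\Lambda\mid X]\le2$ and $\Lambda\le\max\{4,8\eps^2\}$. For large $\tau$ and $T$, it follows that $0\le\omega\le12T^2$ and
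\begin{equation}\label{eq:meanweight}
\|\E[\omega XX^\top]\|\le2\bar\lambda+\E\big[8\eps^2\one\{|\eps|>\tau\}\big]+4\Prob(|\eps|>T)+4/\tau^2\le2\bar\lambda+\kappa.
\end{equation}

We use the following standard bound \cite[Remark 5.40]{Vershynin}. Let $Z_1,\dots,Z_m$ be i.i.d.\ in $\R^d$, with $\E\exp(\ip z{Z_1}^2/K^2)\le2$ for all unit $z$. For each $x\ge0$, with probability at least $1-2e^{-x}$,
\begin{equation}\label{eq:cov}
\Big\|\frac1m\sum_iZ_iZ_i^\top-\E[Z_1Z_1^\top]\Big\|\le C_1\Big(\sqrt{\frac{d+x}m}+\frac{d+x}m\Big).
\end{equation}
Let $\zeta_i=\psi(v_i,W_i)-v_i$. We claim that for some $\beta=\beta(K,\kappa)>0$, the following bounds hold together with probability at least $1-\delta$:
\begin{enumerate}[(i)]
\item $\|\Sh-I_d\|\le\kappa$;
\item $\|\frac1n\sum_i\omega_iX_iX_i^\top\|\le2\bar\lambda+2\kappa$;
\item $\|\frac1n\sum_{i\in I}X_iX_i^\top\|\le\kappa/4$ for every index set $I$ with $|I|\le\beta n$;
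\item $\|\frac1n\sum_i\zeta_iX_i\|\le C_1\sqrt{D/n}$;
\item $\sum_i\eps_i^2\one\{|\eps_i|>T\}\le C_1D$;
\item $\sum_i\eps_i^2\le2n$.
\end{enumerate}
We allow each bound a failure probability of $\delta/6$. Bounds (i) and (vi) are direct cases of \eqref{eq:cov}. For (ii), apply \eqref{eq:cov} to $Z_i=X_i\sqrt{\omega_i/(12T^2)}$. The deviation from the mean in \eqref{eq:meanweight} is at most $C_1\log(n/D)\sqrt{D/n}$, which is below $\kappa$ when $n/D$ is large.

For (iii), apply \eqref{eq:cov} to every set of size $m=\lceil\beta n\rceil$, with $x=m\log(en/m)+\log(12/\delta)$. A union bound shows that all the norms in (iii) are at most $C_1(\beta\log(e/\beta)+D/n)$. We choose $\beta$ small and then $n/D$ large.

For (iv), condition on covariates that satisfy (i). By Lemma~\ref{lmm:scalar}(b), the $\zeta_i$ are independent, centered, and sub-Gaussian with an absolute constant. For each unit $z$, the sum $\frac1n\sum_i\zeta_i\ip z{X_i}$ is then sub-Gaussian with constant at most $C_1/\sqrt n$. A union bound over a $1/2$-net of the sphere with at most $5^d$ points gives (iv).

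For (v), note that
\[
\E\exp\big(\tfrac14\eps^2\one\{|\eps|>T\}\big)\le1+\sqrt2\,e^{-T^2/4}=1+\sqrt2\,D/n,
\]
and apply Markov's inequality to the product over $i$. From now on we work on the event that (i)--(vi) hold.

Put $r=s\sqrt{\beta/8}$, and let $h=\theta-\theta^*$ satisfy $\|h\|\le r\eta$. By (i), the set $I=\{i:|\ip h{X_i}|>\tau/2\}$ has at most $8n\|h\|^2/\tau^2\le\beta n$ elements. For nonnegative weights $q_i$ and a unit vector $z$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:cs}
\frac1n\sum_iq_i|\ip h{X_i}|\,|\ip z{X_i}|\le\Big\|\frac1n\sum_iq_iX_iX_i^\top\Big\|\,\|h\|.
\end{equation}
Now write
\[
\Sh\,(M_n(\theta)-\theta^*)=\frac1n\sum_i\big(\psi(u_i,W_i)-\psi(v_i,W_i)\big)X_i+\frac1n\sum_i\zeta_iX_i.
\]
Take the inner product with $z$ and apply \eqref{eq:weight}. By \eqref{eq:cs}, (ii), and (iii), the terms proportional to $|u_i-v_i|$ contribute at most $(2\bar\lambda+3\kappa)\|h\|$. By (i), (iv), and (v), the other terms contribute at most $C_1\sqrt{D/n}$. Since $\|\Sh^{-1}\|\le1/(1-\kappa)$, we obtain
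\begin{equation}\label{eq:onestep}
\|M_n(\theta)-\theta^*\|\le\gamma\|\theta-\theta^*\|+C_1\sqrt{D/n}
\end{equation}
for all $\theta$ with $\|\theta-\theta^*\|\le r\eta$.

Next, let $\theta\in\calC_\rho$. Put $\tilde\theta=\eta\theta/\|\theta\|$ and $\tilde u=\ip{\tilde\theta}X$, so that $\|\tilde\theta-\theta^*\|\le\eta\sqrt{2(1-\rho)}$. We have
\[
|\psi(u,W)-v|\le|\eps|+4|\tilde u-v|+2\sqrt\eta.
\]
Indeed, if $|\tilde u-v|\ge|v|/2$, this follows from the bound $|\eps|+2|v|$ in Lemma~\ref{lmm:scalar}(a). Otherwise $u$ has the sign of $v$, and $|u|\ge|v|/(2\eta)$ because $\|\theta\|\ge1$. The same lemma then gives the bound $|\eps|+\min\{2|v|,2\eta/|v|\}\le|\eps|+2\sqrt\eta$. By \eqref{eq:ls}, (i), and (vi),
\[
\|M_n(\theta)-\theta^*\|\le2+8\eta\sqrt{2(1-\rho)}+3\sqrt\eta\le\min\{\gamma,1\}\,r\eta,
\]
provided that $\rho$ is close enough to one and $\eta$ is large enough. Thus $M_n$ maps $\calC_\rho$ into the ball of radius $r\eta$ about $\theta^*$. The last display also shows that \eqref{eq:onestep} holds at the points of $\calC_\rho$ outside this ball.

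To obtain \eqref{eq:popcontract}, fix $\theta\in\calC_\rho$ and $\delta=1/2$, and let $n\to\infty$ in \eqref{eq:onestep}. Finally, suppose that $\gamma<1$. Then $C_1\sqrt{D/n}\le(1-\gamma)r\eta$ for large $C$, so $M_n$ maps the ball into itself. Hence \eqref{eq:onestep} applies at every iterate, and summing the geometric series gives \eqref{eq:rate}. This completes the proof of Theorem~\ref{thm:cone}.

\section{Proof of Theorem~\ref{thm:iid}}\label{sec:proofiid}

Let $\gamma>2\lambda(\mu)$ and choose $\bar\lambda\in(\lambda(\mu),\gamma/2)$. By \eqref{eq:slab}, there is an $s>0$ such that $\lambda_s(a)\le\bar\lambda$ for all $d$ and $a$. Theorem~\ref{thm:cone} therefore applies to every direction of $\theta^*$. This proves $\gamma^*(\mu)\le2\lambda(\mu)$ and the assertion for $\lambda(\mu)<1/2$.

For the reverse inequality, take $d$ and $a$ with $\lambda=\lambda_0(a)>0$; if there are none, there is nothing to prove. Apply \eqref{eq:reflect} with $r=0$, a fixed $c\in(0,1]$, $B=C_0$, and $A=C_0^2$. As $C_0\to\infty$, the SNR and $\|\theta\|$ tend to infinity, the angle between $\theta$ and $\theta^*$ tends to zero, and $\E G^2\to0$. Since $\|\theta-\theta^*\|=(1+c)B$, we get
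\[
\frac{\|M(\theta)-\theta^*\|}{\|\theta-\theta^*\|}\longrightarrow\frac{2\lambda}{1+c}.
\]
Letting $c\to0$ and taking the supremum over $d$ and $a$ gives $\gamma^*(\mu)\ge2\lambda(\mu)$.

If $\lambda(\mu)>1/2$, some hyperplane in some dimension has leverage above $1/2$. Appending zeros to its normal vector does not decrease the leverage, so Theorem~\ref{thm:trap} applies in all higher dimensions.

Parts (a) and (b) follow from $p^2\le\lambda(\mu)\le2p$. For (c), we first construct laws with $\lambda(\mu)>1/2$. If $p>1/2$, use Remark~\ref{rmk:examples}(ii). If $1/4<p\le1/2$, put mass $p$ at each of $\pm x$ and spread the rest uniformly over $[-b,b]$, where $2px^2+(1-2p)b^2/3=1$. By \eqref{eq:atoms},
\[
\lambda(\mu)\ge4p^2x^2=2p\big(1-(1-2p)b^2/3\big),
\]
which exceeds $1/2$ for small $b$.

In the other direction, let $p<1/\sqrt2$. Let $\mu$ be a mixture of a point mass at $1/2$, with weight $p$, and a normal law chosen to give mean zero and variance one. The normal law is nondegenerate because $p/(4(1-p))<1$. Up to a null set, the event $\{\ip aX=0\}$ forces every coordinate in the support of $a$ to equal $1/2$. The event is therefore null unless $a$ has two nonzero entries, say $a_1$ and $a_2$. In that case it lies, up to a null set, in $\{X_1=X_2=1/2\}$. The conditional second moment matrix of $X$ on this last event is block diagonal, with one $2\times2$ block of norm $1/2$ and an identity block. Hence $\lambda(\mu)\le p^2<1/2$. This completes the proof of Theorem~\ref{thm:iid}.

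\section{Discussion}\label{sec:discussion}

We have shown that the cone theorem of \cite{KYB} survives, with different constants, for every product design whose hyperplane leverage is below $1/2$, and that it fails above this value. The first class contains all continuous sub-Gaussian laws, including the uniform law simulated in \cite{KYB}. The second contains common discrete and sparse covariates. Because the traps contain local maxima of the likelihood, a smaller step size would not remove them.

The lower bound is a worst-case statement about $\theta^*$, as it must be. For a product design, the Berry--Esseen theorem and \eqref{eq:rare} give $\lambda_s(a)\le C(s+\|a\|_\infty)^{1/2}$, with $C$ depending on $\mu$. So Theorem~\ref{thm:cone} provides a cone for every $\mu$ as soon as $\|\theta^*\|_\infty/\|\theta^*\|$ is small enough. The difficult coefficient vectors have some large entries, together with a near tie or a weak secondary effect.

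Three questions remain. At $\lambda(\mu)=1/2$, which includes four equally likely levels, Theorem~\ref{thm:iid} rules out a uniform modulus of contraction below one, but it does not decide whether EM converges from a cone. Next, our $\rho$ is not explicit, and we do not know the widest cone for a given non-Gaussian law. Finally, Theorem~\ref{thm:cone} assumes a large SNR, as does \cite{KYB}. This assumption is unnecessary for Gaussian covariates \cite{Kwon19}, and we have not determined for which other designs it can be dropped.

\appendix
\section{Appendix}\label{app}

We first prove the scalar bounds used above, and then Lemmas~\ref{lmm:example}, \ref{lmm:many}, and \ref{lmm:ball}. We keep $\sigma=1$ and the notation of Section~\ref{sec:prooftrap}.

\begin{lemma}\label{lmm:scalar}
Let $u,v\in\R$, $\eps\sim N(0,1)$, $W=v+\eps$, and $\Lambda=2W^2/(1+|vW|)$.
\begin{enumerate}[(a)]
\item $|\psi(u,W)\pm v|\le|\eps|+2|v|$. If $u\ne0$, then $\big|\psi(u,W)-\sgn(u)|W|\big|\le1/(e|u|)$ and
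\[
\big|\psi(u,W)-\sgn(u)|v|\big|\le|\eps|+\min\{2|v|,1/|u|\}.
\]
\item $\E\psi(v,W)=v$ and $|\psi(v,W)-v|\le|\eps|+2$.
\item $0\le\partial_u\psi(u,W)\le1/u^2$ for $u\ne0$.
\item $|\psi(u,W)-\psi(v,W)|\le\Lambda|u-v|$ and $\E\Lambda\le2$.
\item $\Lambda\le4$ if $|v|\ge|\eps|$, and $\Lambda\le8\eps^2$ otherwise. In both cases,
\[
|\psi(u,W)-\psi(v,W)|\le4|u-v|+4|\eps|.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The first bound follows from $|\psi|\le|W|\le|v|+|\eps|$. For the second, write $\psi(u,W)=\sgn(u)|W|\tanh|uW|$ and use $z(1-\tanh z)\le2ze^{-2z}\le1/e$ for $z\ge0$. The third combines these two with $\big||W|-|v|\big|\le|\eps|$.

(b) The identity is the self-consistency of EM. If $\varphi$ is the standard normal density, then since $\psi(v,\cdot)$ is even,
\[
\E\psi(v,W)=e^{-v^2/2}\!\int z\tanh(vz)\cosh(vz)\varphi(z)\,dz=e^{-v^2/2}\!\int z\sinh(vz)\varphi(z)\,dz=v.
\]
The inequality follows from (a).

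(c) We have $\partial_u\psi=W^2/\cosh^2(uW)$, and $\cosh z\ge|z|$.

(d) It suffices for the first statement to show that
\[
|\tanh y-\tanh z|\le\frac{2|y-z|}{1+|z|}\qquad\text{for all real }y,z.
\]
We may assume that $z\ge0$. For $z\le1$, this holds because $\tanh$ is $1$-Lipschitz. Let $z>1$. If $y\ge0$, concavity bounds the slope of the chord by $(\tanh z)/z\le2/(1+z)$. If $y<0$, the slope is at most $(1+\min\{|y|,1\})/(z+|y|)$. This is largest at $|y|=1$, where it equals $2/(1+z)$.

For the mean, consider the function $q\mapsto q/(1+|v|\sqrt q)$ on $[0,\infty)$. Its derivative is $(1+z/2)/(1+z)^2$ with $z=|v|\sqrt q$, which is nonincreasing, so the function is concave. Since $\E W^2=1+v^2$, Jensen's inequality gives
\[
\E\Lambda\le\frac{2(1+v^2)}{1+|v|\sqrt{1+v^2}}\le2.
\]

(e) If $|v|\ge|\eps|$, then $W^2\le2|vW|$, so $\Lambda\le4$ and (d) applies. Otherwise $|W|\le2|\eps|$, so $\Lambda\le8\eps^2$ and $|\psi(u,W)-\psi(v,W)|\le2|W|\le4|\eps|$.
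\end{proof}

\begin{proof}[Proof of Lemma~\ref{lmm:example}]
Put $b=\sqrt{3/2}$, $a=(1,1)/\sqrt2$, and $w=(1,-1)/\sqrt2$. Then $\theta^*=Aa+Bw$ with $A=\sqrt2N$ and $B=3\sqrt2$. Define $H$, $\chi$, $x$, and $y$ as in Section~\ref{sec:prooftrap}. The nonzero design points in $H$ are $\pm b(1,-1)$, which have total probability $2/9$. Hence $\E[XX^\top\one_H]=\frac23ww^\top$, and
\[
\E[\chi WX]=\theta^*-\tfrac43Bw=\theta^\dagger.
\]

Let $\theta\in\calR$. At each of the eight nonzero design points, $|u|\ge5b/4>3/2$, $|v|\ge6b>7$, and $\sgn u=\chi\sgn v$. Lemma~\ref{lmm:scalar}(a) therefore gives
\[
|\psi(u,W)-\chi W|\le\tfrac14+\big|\sgn(v)|W|-W\big|\le\tfrac14+2(|\eps|-7)_+.
\]
The right side has $L^2$ norm less than $1/3$, and the point $X=0$ contributes nothing to the operators. By \eqref{eq:ls}, $\|M(\theta)-\theta^\dagger\|<1/3$. For the empirical operator,
\[
\Sh^{-1}\frac1n\sum_i\chi_iW_iX_i-\theta^\dagger=2B\big(\tfrac23w-\Sh^{-1}\Sh_Hw\big)+\Sh^{-1}\frac1n\sum_i\chi_i\eps_iX_i.
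\]
This does not depend on $N$ or $\theta$, and it tends to zero in probability. Together with \eqref{eq:ls} and the law of large numbers, it gives $\sup_{\theta\in\calR}\|M_n(\theta)-\theta^\dagger\|\le1/2$ with probability tending to one, uniformly in $N$. On the ball of radius $1/2$ about $\theta^\dagger$ we have $\theta_2-\theta_1\ge2-1/\sqrt2>5/4$ and $\theta_1>5/4$. This proves (a).

For (b), note that $Y^2-1=A^2x^2+2Ax(By+\eps)+(By+\eps)^2-1$. Hence
\[
\frac1{A^2n}\sum_i(Y_i^2-1)X_iX_i^\top=\frac1n\sum_ix_i^2X_iX_i^\top+O_P(1/A),
\]
and $1/A=o(n^{-1/2})$. In the basis $(a,w)$, the diagonal entries converge to $\E x^4=9/4$ and $\E x^2y^2=1/4$. The off-diagonal entry is $\frac1n\sum_ix_i^3y_i+o_P(n^{-1/2})$, and $x^3y$ has mean zero and positive variance. So the leading eigenvector is proportional to $a+z_nw$, where $\sqrt n\,z_n$ converges in law to a nondegenerate centered normal variable.

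The norm of the initial guess is $A(1+o_P(1))$. Up to a global sign, we thus have
\[
\theta_1^0=N(1+o_P(1)),\qquad\theta_2^0-\theta_1^0=-2Nz_n(1+o_P(1)).
\]
Since $N/\sqrt n\to\infty$, the last quantity is at least $5/4$ with probability tending to $1/2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lmm:many}]
For $\chi\in\{-1,1\}^d$, define $z_1=0$ and $z_{j+1}=(6z_j+\chi_j)/5$. Call $\chi$ \emph{admissible} if $\chi_1=1$ and $|z_j|<1$ for all $j\le d$.

There are at least $2^k$ admissible sequences. To see this, suppose that $|z_j|\le1/5$, as is the case for $j=2$. Either choice of $\chi_j$ gives $|z_{j+1}|\le11/25$. Choose each of the next two signs opposite to that of the current value of $z$, and arbitrarily if that value is zero. Each such choice replaces $|z|$ by $\big|6|z|-1\big|/5$. Hence $|z_{j+2}|\le41/125$ and $|z_{j+3}|\le1/5$. We therefore have one free sign in each of $k$ consecutive blocks of three.

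For $X\ne0$, let $J$ be the index of its first nonzero coordinate. The matrix $\E[\chi_JXX^\top]$ is diagonal, because $J$ is unchanged when a coordinate changes sign. Its $j$th diagonal entry is
\[
c_j=\E[\chi_J\mid X_j\ne0]=\sum_{i<j}\tfrac16\big(\tfrac56\big)^{i-1}\chi_i+\big(\tfrac56\big)^{j-1}\chi_j=\big(\tfrac56\big)^{j-1}(z_j+\chi_j).
\]
If $\chi$ is admissible, then $c_1=1$, $0<|c_j|\le1$, and $\sgn c_j=\chi_j$.

Put $\theta_j^*=Nb^{j-1}$ and $\theta_j^\chi=c_j\theta_j^*$, so that $\theta^\chi=\E[\chi_JvX]$. There are finitely many admissible sequences and design points. So for all small enough $b>0$, the first nonzero term determines the signs of $\ip{\theta^*}X$ and $\ip{\theta^\chi}X$. These signs are $\sgn X_J$ and $\chi_J\sgn X_J$, respectively.

For large $N$, every $\theta$ within distance $3$ of $\theta^\chi$ then has $|u|\ge1$ and $\sgn u=\chi_J\sgn v$ at all nonzero design points. Lemma~\ref{lmm:scalar}(a) gives $|\psi(u,W)-\chi_Jv|\le|\eps|+1$, and \eqref{eq:ls} gives $\|M(\theta)-\theta^\chi\|\le2$. By \eqref{eq:grad}, the gradient of $\calL$ points strictly inward on the sphere of radius $3$ about $\theta^\chi$, so $\calL$ has a local maximum inside it. For large $N$ these balls are disjoint. They all lie within distance $3+2Nb/\sqrt{1-b^2}$ of $\theta^*$, which is less than $\alpha\|\theta^*\|$ when $b$ is small and $N$ is large.
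\end{proof}

\begin{proof}[Proof of Lemma~\ref{lmm:ball}]
We first show that $\lambda(\mu)<1$. Let $\lambda=\lambda_0(a)>0$, let $w\perp a$ be a corresponding unit eigenvector, and put $x=\ip aX$ and $y=\ip wX$. Then $\E[y^2\one\{x\ne0\}]=1-\lambda$. Applying \eqref{eq:fourth} to $U=(aw^\top+wa^\top)/2$, and then the Cauchy--Schwarz inequality, we get
\[
\tfrac12\min\{2,m_4-1\}\le\E[x^2y^2]\le\sqrt{\E[x^4y^2]}\,\sqrt{1-\lambda}.
\]
Since $\E[x^4y^2]$ is bounded in terms of $K$, this proves $\lambda(\mu)<1$. By \eqref{eq:slab}, there are $s>0$ and $\bar\lambda<1$ with $\lambda_s(a)\le\bar\lambda$ for all $d$ and $a$. Fix $\kappa>0$ such that $\gamma:=(1+\kappa)\bar\lambda+2\kappa<1$.

Let $g(u,v)=\E\psi(u,v+\eps)$. By Lemma~\ref{lmm:scalar}(b) and Jensen's inequality, $g(v,v)=v$ and
\[
\partial_ug(v,v)=\E W^2-\E[\psi(v,W)^2]\le(1+v^2)-v^2=1.
\]
There is therefore a $b\in(0,1]$ such that $0\le\partial_ug(u,v)\le1+\kappa$ whenever $|u-v|\le b$. For $|v|\le2$ this follows from uniform continuity, and for $|v|>2$ from Lemma~\ref{lmm:scalar}(c). Put $\tau=s\eta$ and assume that $\tau\ge2$. Parts (c) and (d) of Lemma~\ref{lmm:scalar} now give
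\[
|g(u,v)-v|\le\Big((1+\kappa)\one\{|v|\le\tau\}+\frac4{\tau^2}+2\cdot\one\{|u-v|>b\}\Big)|u-v|.
\]

Let $h=\theta-\theta^*$. We have $M(\theta)-\theta^*=\E[(g(u,v)-v)X]$ and $\Prob(|u-v|>b)\le\|h\|^2/b^2$. The population form of \eqref{eq:cs}, together with \eqref{eq:rare}, yields
\[
\|M(\theta)-\theta^*\|\le\Big((1+\kappa)\bar\lambda+\frac4{\tau^2}+\frac{4K^2\|h\|}b\Big)\|h\|.
\]
This is at most $\gamma\|h\|$ when $\tau^2\ge4/\kappa$ and $\|h\|\le\kappa b/(4K^2)$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BWY} S.~Balakrishnan, M.~J. Wainwright, and B.~Yu. Statistical guarantees for the EM algorithm: From population to sample-based analysis. \emph{Ann. Statist.}, 45(1):77--120, 2017.

\bibitem{CLS} E.~J. Cand\`es, X.~Li, and M.~Soltanolkotabi. Phase retrieval via Wirtinger flow: Theory and algorithms. \emph{IEEE Trans. Inform. Theory}, 61(4):1985--2007, 2015.

\bibitem{CCG} Y.~Chen, Y.~Chi, and A.~J. Goldsmith. Exact and stable covariance estimation from quadratic sampling via convex programming. \emph{IEEE Trans. Inform. Theory}, 61(7):4034--4059, 2015.

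\bibitem{CYC} Y.~Chen, X.~Yi, and C.~Caramanis. A convex formulation for mixed regression with two components: Minimax optimal rates. In \emph{Conference on Learning Theory}, 2014.

\bibitem{DLR} A.~P. Dempster, N.~M. Laird, and D.~B. Rubin. Maximum likelihood from incomplete data via the EM algorithm. \emph{J. Roy. Statist. Soc. Ser. B}, 39(1):1--38, 1977.

\bibitem{DMP} A.~Dhawan, C.~Mao, and A.~Pananjady. Sharp analysis of EM for learning mixtures of pairwise differences. arXiv:2302.10066, 2023.

\bibitem{Ghosh26} A.~Ghosh. Expectation maximization (EM) converges for general agnostic mixtures. arXiv:2604.05842, 2026.

\bibitem{GPGR} A.~Ghosh, A.~Pananjady, A.~Guntuboyina, and K.~Ramchandran. Max-affine regression: Provable, tractable, and near-optimal statistical estimation. arXiv:1906.09255, 2019.

\bibitem{Jin} C.~Jin, Y.~Zhang, S.~Balakrishnan, M.~J. Wainwright, and M.~I. Jordan. Local maxima in the likelihood of Gaussian mixture models: Structural results and algorithmic consequences. arXiv:1609.00978, 2016.

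\bibitem{KYB} J.~M. Klusowski, D.~Yang, and W.~D. Brinda. Estimating the coefficients of a mixture of two linear regressions by expectation maximization. \emph{IEEE Trans. Inform. Theory}, 65(6), 2019. arXiv:1704.08231.

\bibitem{KHC} J.~Kwon, N.~Ho, and C.~Caramanis. On the minimax optimality of the EM algorithm for learning two-component mixed linear regression. arXiv:2006.02601, 2020.

\bibitem{Kwon19} J.~Kwon, W.~Qian, C.~Caramanis, Y.~Chen, and D.~Davis. Global convergence of the EM algorithm for mixtures of two component linear regression. In \emph{Conference on Learning Theory}, 2019. arXiv:1810.05752.

\bibitem{LH} Z.~Luo and A.~Hashemi. Structural properties, cycloid trajectories and non-asymptotic guarantees of EM algorithm for mixed linear regression. arXiv:2511.04937, 2025.

\bibitem{Rogozin} B.~A. Rogozin. An estimate for concentration functions. \emph{Theory Probab. Appl.}, 6(1):94--97, 1961.

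\bibitem{TV} Y.~S. Tan and R.~Vershynin. Phase retrieval via randomized Kaczmarz: Theoretical guarantees. arXiv:1706.09993, 2017.

\bibitem{Vershynin} R.~Vershynin. Introduction to the non-asymptotic analysis of random matrices. In \emph{Compressed Sensing: Theory and Applications}, pages 210--268. Cambridge University Press, 2012.

\end{thebibliography}

\end{document}
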